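\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\M}{\mathfrak{M}}
\newcommand{\N}{\mathfrak{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Prob}}

\begin{document}

\title[Noncommutative boundary crossing inequalities]{Hoeffding and Bennett inequalities for arbitrary boundaries in noncommutative probability spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We extend the noncommutative Hoeffding inequality from one time and one level to an arbitrary boundary. Let $x_1,x_2,\ldots$ be self-adjoint elements of a tracial noncommutative probability space $(\M,\tau)$, successively independent over a subalgebra $\N$, with $a_j\leq x_j\leq b_j$ and $\cE_{\N}(x_j)=\mu_j$ for real numbers $a_j<b_j$ and $\mu_j$. Put $S_k=\sum_{j\leq k}(x_j-\mu_j)$ and $v_k=\frac14\sum_{j\leq k}(b_j-a_j)^2$. For every sequence $t_k\in(0,\infty]$ there is a projection $e$ such that $\|S_ke\|\leq t_k$ for all $k$ and
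\[
\tau(1-e)\leq 384\,\bP\left(W_{v_k}\geq t_k\text{ for some }k\right),
\]
where $W$ is a Brownian motion. Up to the absolute constant, this is the best bound that depends only on the pairs $(v_k,t_k)$ with $t_k$ finite. It also holds for martingale differences. For summands between $0$ and $1$ with prescribed scalar conditional means, we show that the Bernoulli walk is extremal within a factor $100$ for every integer upper boundary. We also prove a Bennett inequality of the same kind. As an application we obtain the convergence half of the Kolmogorov--Erd\H{o}s test, in the almost uniform sense, for martingales with uniformly bounded differences and scalar bounds on their conditional variances.
\end{abstract}

\maketitle

\section{Introduction}

Throughout, $\M$ is a von Neumann algebra and $\tau$ is a faithful normal tracial state on it. We write $|x|=(x^*x)^{1/2}$ and $u_+=\max\{u,0\}$, and for self-adjoint $x$ we put $\Prob(x\geq t)=\tau(\chi_{[t,\infty)}(x))$. The symbols $\bP$ and $\bE$ are reserved for ordinary random variables. We denote by $W$ a standard Brownian motion and by $N$ a Poisson process of rate one.

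Let $y,z\in\M$ be self-adjoint. Left multiplication by $y$ and right multiplication by $z$ are commuting self-adjoint operators on $L^2(\M,\tau)$. Their joint spectral measure at the vector $1$ is a probability measure $\nu_{y,z}$ on $\sigma(y)\times\sigma(z)$, and
\[
\tau(g(y)h(z))=\int g(u)h(u')\,d\nu_{y,z}(u,u')
\]
for bounded Borel functions $g$ and $h$. Two standard facts follow; the first is Klein's inequality.

\begin{lemma}\label{KL}
Let $f\in C^1(\mathbb{R})$ be convex, let $y,z\in\M$ be self-adjoint and let $q\in\M$ be a projection.

(i) $\tau(f(y))-\tau(f(z))\leq\tau(f'(y)(y-z))$.

(ii) If $f\geq0$, then $\tau(qf(qzq))\leq\tau(f(z))$.
\end{lemma}

\begin{proof}
For (i), integrate $f(u)-f(u')\leq f'(u)(u-u')$ against $\nu_{y,z}$. For (ii), take $y=qzq+(1-q)z(1-q)$. Then $f'(y)$ commutes with $q$, so the right side of (i) vanishes. Hence $\tau(qf(qzq))=\tau(qf(y))\leq\tau(f(y))\leq\tau(f(z))$.
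\end{proof}

The trace preserving conditional expectation onto a von Neumann subalgebra $\mathfrak{B}$ is denoted by $\cE_{\mathfrak{B}}$. We fix a finite or infinite filtration $\M_0\subseteq\M_1\subseteq\cdots$ of such subalgebras and write $\cE_k=\cE_{\M_k}$. This setting includes independent sums. Indeed, given subalgebras $\mathfrak{A}_j\supseteq\N$, let $\M_0=\N$ and let $\M_k$ be generated by $\mathfrak{A}_1,\ldots,\mathfrak{A}_k$. Successive independence over $\N$ means that $\cE_{\N}(xy)=\cE_{\N}(x)\cE_{\N}(y)$ whenever $x\in\mathfrak{A}_j$ and $y\in\M_{j-1}$. Taking traces gives $\tau(xy)=\tau(\cE_{\N}(x)y)$, and therefore
\begin{equation}\label{IND}
\cE_{j-1}(x)=\cE_{\N}(x)\qquad(x\in\mathfrak{A}_j).
\end{equation}

A \emph{boundary} is any sequence $(t_k)$ in $(-\infty,\infty]$. For self-adjoint $S_k\in\M_k$, the construction of Cuculescu \cite{CUC} gives decreasing projections $q_k\in\M_k$,
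\[
q_0=1,\qquad q_k=q_{k-1}\,\chi_{(-\infty,t_k)}(q_{k-1}S_kq_{k-1}).
\]
For arbitrary $S_k\in\M_k$ and a positive boundary, we also use its column version
\[
r_0=1,\qquad r_k=r_{k-1}\,\chi_{[0,t_k)}(|S_kr_{k-1}|).
\]
With $q=\wedge_kq_k$ and $r=\wedge_kr_k$, we define the crossing probabilities
\[
\Prob(\exists k:S_k\geq t_k)=\tau(1-q),\qquad \Prob_c(\exists k:|S_k|\geq t_k)=\tau(1-r).
\]
Whenever $t_k<\infty$ we have
\[
qS_kq\leq t_kq\qquad\text{and}\qquad\|S_kr\|\leq t_k,
\]
so a bound on either quantity is a maximal inequality. If $\M$ is commutative, both are the usual probabilities. If $t_n$ is the only finite term of the boundary, they equal $\Prob(S_n\geq t_n)$ and $\Prob(|S_n|\geq t_n)$.

Junge and Zeng \cite{JZ} derived a noncommutative Bennett inequality from the Golden--Thompson inequality. Sadeghi and Moslehian \cite{SM1} gave a variant of it, and proved the following form of Hoeffding's inequality \cite{HOE}. If the $x_j$ are self-adjoint and successively independent over $\N$, with $a_j\leq x_j\leq b_j$ and $\cE_{\N}(x_j)=\mu$, then for $t>0$
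\begin{equation}\label{SM}
\Prob\Big(\Big|\sum_{j=1}^nx_j-n\mu\Big|\geq t\Big)\leq2\exp\Big\{\frac{-2t^2}{\sum_{j=1}^n(b_j-a_j)^2}\Big\}.
\end{equation}
Martingale versions followed in \cite{SM2}, and linear boundaries were considered in \cite{TMS}. More recent exponential estimates can be found in \cite{JLZ,JOWZ,PRS}. In particular, Panja, Ricard and Saha \cite{PRS}, improving on Zeng \cite{ZEN}, obtained the optimal constant in the noncommutative law of the iterated logarithm.

Exponential estimates do not give the correct order of a tail. In the Gaussian range, \eqref{SM} is too large by a factor proportional to the number of standard deviations. For commuting martingales at a fixed level, Bentkus \cite{BEN} and Pinelis \cite{PIN1,PIN2} removed this loss by using truncated powers in place of exponentials. Curved boundaries are usually treated by mixing exponentials, as in Robbins and Siegmund \cite{RS}, or by adding estimates over blocks of time \cite{HRMS,KZ}. These methods apply to boundaries constructed for the purpose. On the noncommutative side, Kumar and Meka \cite{KM} have recently extended the Golden--Thompson inequality for matrices to the truncated cube; the free analogue is due to Hein\"avaara \cite{HEI}. With their inequality, the fixed-time arguments of Bentkus and Pinelis carry over to operators in a routine way.

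Here we treat every boundary, with no assumption of monotonicity, concavity or regularity. Under the hypotheses of \eqref{SM}, or just their martingale form, both crossing probabilities are at most an absolute constant times the probability that the Gaussian walk crosses \emph{the same boundary} (Theorem \ref{H}). That theorem contains \eqref{SM}. Theorems \ref{B} and \ref{BIN} give the corresponding comparisons with Poisson and Bernoulli walks, the boundary being rounded down to the lattice of the walk. All three follow from a comparison with log-concave walks, proved in Section 2. Section 5 gives an integral test. The constants in these comparisons are not optimized. We also bound each conditional variance by a number, which is more restrictive than the bound on their sum used in \cite{PRS}.

\section{Comparison inequality}

We start with the inequality of Kumar and Meka \cite[Lemma 4]{KM}. They state it for matrices, so we repeat their truncation argument in the form that we need.

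\begin{lemma}\label{KMI}
Let $y,z\in\M$ be self-adjoint, $w\in\mathbb{R}$ and $\alpha\in\{3,5\}$. Then
\[
\tau\big((y+z-w)_+^\alpha\big)\leq\int(u+u'-w)_+^\alpha\,d\nu_{y,z}(u,u').
\]
\end{lemma}

\begin{proof}
Since $u_+^5=20\int_0^\infty(u-s)_+^3s\,ds$, and since $w$ can be absorbed into $y$, it suffices to take $\alpha=3$ and $w=0$. Adding a large constant to $y$ and subtracting it from $z$, we may assume that $0\leq y\leq R$ and $-R\leq z\leq0$ for some $R>0$. For $0\leq s\leq R$ put
\[
g_s=\min\{y,s\}+\max\{z,-s\},\qquad e_s=\chi_{[s,\infty)}(y).
\]
Then $g_0=0$, $g_R=y+z$, $\|g_s\|\leq R$ and $g_se_s=(s+z)_+e_s$. For $h>0$ we also have $-h\leq g_{s+h}-g_s\leq he_s$. By Lemma \ref{KL}(i),
\begin{align*}
\tau\big((g_{s+h})_+^3\big)-\tau\big((g_s)_+^3\big)
&\leq3h\,\tau\big((g_{s+h})_+^2e_s\big)\leq3h\,\tau(g_{s+h}^2e_s)\\
&\leq3h\,\tau(g_s^2e_s)+6Rh^2\\
&=3h\int\chi_{[s,\infty)}(u)(s+u')_+^2\,d\nu_{y,z}(u,u')+6Rh^2.
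\end{align*}
Take $h=R/m$, sum over $s=0,h,\ldots,R-h$ and let $m\to\infty$. The result follows by bounded convergence, because $\int_0^u3(s+u')_+^2\,ds=(u+u')_+^3$ for $u'\leq0\leq u$.
\end{proof}

From now on $\alpha\in\{3,5\}$. Let $x\in\M$ be self-adjoint and let $\xi$ be a real random variable with $\bE|\xi|^\alpha<\infty$. We write $x\preceq_\alpha\xi$ \emph{over} $\mathfrak{B}$ if
\[
\cE_{\mathfrak{B}}\big((x-w)_+^\alpha\big)\leq\bE(\xi-w)_+^\alpha\qquad\text{for all }w\in\mathbb{R}.
\]
The next lemma shows that this relation can still be used after a compression.

\begin{lemma}\label{STEP}
Suppose that $x\preceq_\alpha\xi$ over $\mathfrak{B}$. Let $y\in\mathfrak{B}$ be self-adjoint, $q\in\mathfrak{B}$ a projection and $w\in\mathbb{R}$. Then
\[
\tau\big(q\,(q(y+x)q-w)_+^\alpha\big)\leq\bE\,\tau\big(q\,(qyq+\xi-w)_+^\alpha\big).
\]
\end{lemma}

\begin{proof}
Put $f(u)=(u-w)_+^\alpha$ and $F(u)=\bE f(u+\xi)$. The function $F$ is continuous and tends to $0$ at $-\infty$. If $y=\sum_iu_ie_i$ has finite spectrum, with spectral projections $e_i\in\mathfrak{B}$, then Lemma \ref{KMI} gives
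\[
\tau(f(y+x))\leq\sum_i\tau\big(e_if(u_i+x)\big)=\sum_i\tau\big(e_i\cE_{\mathfrak{B}}(f(u_i+x))\big)\leq\tau(F(y)).
\]
By norm approximation, $\tau(f(y+x))\leq\tau(F(y))$ for every self-adjoint $y\in\mathfrak{B}$. Apply this to $y_R=qyq-R(1-q)$. By Lemma \ref{KL}(ii),
\[
\tau\big(qf(q(y+x)q)\big)\leq\tau(f(y_R+x))\leq\tau(qF(qyq))+\tau(1-q)F(-R).
\]
Now let $R\to\infty$.
\end{proof}

For $x\in\M$ put
\[
\widehat{x}=\begin{pmatrix}0&x\\x^*&0\end{pmatrix}\in M_2(\M).
\]
We give $M_2(\M)$ the trace $\widehat\tau=\mathrm{Tr}\otimes\tau$. It is twice a tracial state, so the preceding lemmas apply to it.

In the rest of this section $x_j\in\M_j$, the $\xi_j$ are independent real random variables with $\bE|\xi_j|^\alpha<\infty$, and
\[
S_k=x_1+\cdots+x_k,\qquad T_k=\xi_1+\cdots+\xi_k,\qquad S_0=0,\quad T_0=0.
\]
Given a boundary, we call numbers $\eta_k\geq0$ \emph{admissible} if $\eta_k=0$ whenever $t_k=\infty$ and
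\begin{equation}\label{ADM}
\sum_{k\leq l}\eta_k\,\bE(t_k+T_l-T_k-w)_+^\alpha\leq\bE(T_l-w)_+^\alpha\qquad(l\geq1,\ w\in\mathbb{R}).
\end{equation}
Terms with $t_k=\infty$ are omitted from all such sums. On the left of \eqref{ADM}, a mass $\eta_k$ is placed on the boundary at time $k$ and then moves with the classical walk.

\begin{proposition}\label{STOP}
(i) Suppose that each $x_j$ is self-adjoint and $x_j\preceq_\alpha\xi_j$ over $\M_{j-1}$. Then the numbers $\tau(q_{k-1}-q_k)$ are admissible.

(ii) Suppose that $\widehat{x}_j\preceq_\alpha\xi_j$ over $M_2(\M_{j-1})$, $\bE\xi_j\geq0$ and $t_j>0$ for each $j$. Then the numbers $\frac13\tau(r_{k-1}-r_k)$ are admissible.
\end{proposition}

\begin{proof}
Fix $l$ and $w$, and put $U_k(u)=\bE(u+T_l-T_k-w)_+^\alpha$ for $0\leq k\leq l$. These functions are nonnegative, nondecreasing and convex, and $U_{k-1}(u)=\bE U_k(u+\xi_k)$.

(i) Let $\Phi_k=\tau(q_kU_k(q_kS_kq_k))$ and $z=q_{k-1}S_kq_{k-1}$. Use Lemma \ref{STEP} with $w$ replaced by $w-(T_l-T_k)$, and take expectations. This gives
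\begin{equation}\label{ONE}
\tau(q_{k-1}U_k(z))\leq\Phi_{k-1}.
\end{equation}
The projections $q_k$ and $q_{k-1}-q_k$ commute with $z$. Moreover $zq_k=q_kS_kq_k$, and $z\geq t_k$ on the range of $q_{k-1}-q_k$. Hence
\[
\Phi_k+\tau(q_{k-1}-q_k)\,U_k(t_k)\leq\Phi_{k-1}.
\]
Summing over $k\leq l$ gives \eqref{ADM}, since $\Phi_0=U_0(0)$ and $\Phi_l\geq0$.

(ii) For a projection $p\in\M$ let $P=\mathrm{diag}(1,p)$ and
\[
\Psi_k(p)=\widehat\tau\big(PU_k(P\widehat{S}_kP)\big).
\]
The argument for \eqref{ONE}, carried out in $M_2(\M)$, shows that
\begin{equation}\label{TWO}
\Psi_k(r_{k-1})\leq\Psi_{k-1}(r_{k-1}).
\end{equation}
We have $P\widehat{S}_kP=\widehat{y}$ with $y=S_kp$. The operator $\widehat{y}$ is unitarily equivalent to $-\widehat{y}$, its square is $\mathrm{diag}(yy^*,y^*y)$, and $yy^*$ and $y^*y$ have the same moments. Hence $\widehat\tau(U_k(\widehat{y}))=\tau(V(|y|))$, where $V(u)=U_k(u)+U_k(-u)$. Since $\widehat{y}$ vanishes on the range of $1-P$, and $|y|$ vanishes on the range of $1-p$, we get
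\begin{align*}
\Psi_k(p)&=\tau(V(|S_kp|))-\tau(1-p)U_k(0)\\
&=\tau(pV(|S_kp|))+\tau(1-p)U_k(0).
\end{align*}

Put $\theta_k=\tau(r_{k-1}-r_k)$. The projection $r_k$ commutes with $|S_kr_{k-1}|$, and $|S_kr_k|=|S_kr_{k-1}|r_k$. On the range of $r_{k-1}-r_k$ we have $|S_kr_{k-1}|\geq t_k$. The last formula therefore gives
\[
\Psi_k(r_{k-1})-\Psi_k(r_k)\geq\theta_k\big(U_k(t_k)-U_k(0)\big).
\]
Combine this with \eqref{TWO} and sum over $k$. As $\Psi_0(1)=2U_0(0)$ and $\Psi_l(r_l)\geq0$,
\[
\sum_{k\leq l}\theta_kU_k(t_k)\leq2U_0(0)+\sum_{k\leq l}\theta_kU_k(0).
\]
Finally, $\sum_k\theta_k\leq1$, and $U_k(0)\leq U_k(\bE T_k)\leq\bE U_k(T_k)=U_0(0)$ by Jensen's inequality. So the right side is at most $3U_0(0)$.
\end{proof}

Exponential bounds are contained in \eqref{ADM}. Let $\lambda>0$ be such that every $\bE e^{\lambda\xi_j}$ is finite. Multiply \eqref{ADM} by $e^{\lambda w}$, integrate over $w\in\mathbb{R}$ and divide by $\bE e^{\lambda T_l}$. We find that admissible numbers satisfy
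\begin{equation}\label{EXP}
\sum_k\eta_k\,\frac{e^{\lambda t_k}}{\bE e^{\lambda T_k}}\leq1.
\end{equation}

The main step is to get a crossing probability out of \eqref{ADM}, although its right side involves one time only. A probability mass function $p$ on $\mathbb{Z}$ is \emph{log-concave} if its support is an interval and $p(m)^2\geq p(m-1)p(m+1)$ for all $m$. Such laws are unimodal, have all moments, and are closed under convolution \cite{KG}. For each integer $d\geq0$,
\begin{equation}\label{RAT}
m\mapsto p(m+d)/p(m)\quad\text{is nonincreasing on the support of }p.
\end{equation}
Summing over $d$ shows that the tail $G(m)=\sum_{i\geq m}p(i)$ is log-concave as well, because $G(m+1)/G(m)=1-p(m)/G(m)$. Put
\[
c_\alpha=\alpha!\,(e/\alpha)^\alpha,\qquad\text{so that}\quad c_3=4.4634\ldots,\quad c_5=5.6990\ldots.
\]

\begin{lemma}\label{WALK}
Let $\xi_1,\ldots,\xi_n$ be integer-valued with log-concave laws, let $t_k\in\mathbb{Z}\cup\{\infty\}$, and let $\eta_1,\ldots,\eta_n$ be admissible. Then
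\[
\sum_{k=1}^n\eta_k\leq\frac{112}{5}\,c_\alpha\,\bP(\exists k\leq n:T_k\geq t_k).
\]
\end{lemma}

Step 1 of the proof is the passage from moments to tails due to Pinelis \cite{PIN1}; see also \cite{BEN}. Step 3 is the second moment method familiar from capacity estimates for hitting probabilities, as in \cite{BPP}. The difficulty is that the walk overshoots the boundary, on a scale that changes with time. Steps 2 and 4 deal with this.

\begin{proof}
Write $p_k(m)=\bP(T_k=m)$, $G_k(m)=\bP(T_k\geq m)$, $\eta=\sum_k\eta_k$ and $A=\{\exists k\leq n:T_k\geq t_k\}$.

\emph{Step 1: tails.} We claim that for every $l$ and every integer $m$,
\begin{equation}\label{TAIL}
\sum_{k\leq l}\eta_k\,\bP(t_k+T_l-T_k\geq m)\leq c_\alpha G_l(m).
\end{equation}
By \eqref{ADM} and Markov's inequality, the left side is at most $\bE(T_l-w)_+^\alpha/(m-w)^\alpha$ for every $w<m$. If $G_l(m)=0$, take $w=m-1$. If $G_l(m)=1$, let $w\to-\infty$. Otherwise $\lambda=\log(G_l(m-1)/G_l(m))$ is positive and finite. By log-concavity,
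\[
\bP(T_l\geq u)=G_l(\lceil u\rceil)\leq G_l(m)e^{-\lambda(u-m)}\qquad(u\in\mathbb{R}).
\]
Integration gives $\bE(T_l-w)_+^\alpha\leq\alpha!\,\lambda^{-\alpha}e^{\lambda(m-w)}G_l(m)$. The choice $w=m-\alpha/\lambda$ proves \eqref{TAIL}.

Letting $m\to-\infty$ in \eqref{TAIL} gives $\eta\leq c_\alpha$. So we are done if $G_k(t_k)=1$ for some $k$. If $G_k(t_k)=0$, then \eqref{TAIL} with $l=k$ and $m=t_k$ gives $\eta_k=0$. We may therefore restrict all indices below to those $k$ for which $t_k$ is finite and $0<G_k(t_k)<1$. For these, $t_k-1$ and $t_k$ lie in the support of $p_k$.

\emph{Step 2: windows of increasing length.} Let $d_k$ be the largest integer $d\geq0$ with $p_k(t_k-1+d)\geq\frac23p_k(t_k-1)$. By \eqref{RAT},
\begin{align}
p_k(m+d_k)&\geq\tfrac23\,p_k(m)\qquad(m<t_k),\label{D1}\\
p_k(m+d_k+1)&\leq\tfrac23\,p_k(m)\qquad(m\geq t_k).\label{D2}
\end{align}
Put $D_l=\max_{k\leq l}d_k$. Consider the integers $m<t_l$ in the support of $p_l$ for which $p_l(m+D_l)\leq\frac14p_l(m)$. By unimodality they form a finite set. Let $s_l$ be its least element, and let $s_l=t_l$ if the set is empty. This choice and \eqref{RAT} give
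\begin{align}
p_l(m)&\leq4\,p_l(m+D_l)&&(m<s_l),\label{S1}\\
p_l(m+D_l)&\leq\tfrac14\,p_l(m)&&(m\geq s_l,\ \text{provided that }s_l<t_l).\label{S2}
\end{align}

Let $B_l=\{s_l\leq T_l\leq s_l+D_l\}$ and $\pi_l=\bP(B_l)$, which is positive. Sum \eqref{D2} if $s_l=t_l$, and sum \eqref{S2} otherwise. In both cases $G_l(s_l+D_l+1)\leq\frac23G_l(s_l)$, and hence $G_l(s_l)\leq3\pi_l$. By \eqref{S1}, $\bP(s_l-D_l\leq T_l<s_l)\leq4\pi_l$. Thus
\begin{equation}\label{SEVEN}
G_l(s_l-D_l)\leq7\pi_l.
\end{equation}

\emph{Step 3: crossing the lowered boundary.} For $k\leq l$ we have $s_k+D_k\leq t_k+D_l$. By independence of the increments,
\[
\bP(B_k\cap B_l)\leq\pi_k\,\bP(t_k+T_l-T_k\geq s_l-D_l).
\]
The random variable $Z=\sum_k\eta_k\pi_k^{-1}\chi_{B_k}$ has mean $\eta$. By \eqref{TAIL} and \eqref{SEVEN},
\[
\bE Z^2\leq2\sum_l\frac{\eta_l}{\pi_l}\sum_{k\leq l}\eta_k\,\bP(t_k+T_l-T_k\geq s_l-D_l)\leq14c_\alpha\eta.
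\]
It vanishes outside $A'=\{\exists l:T_l\geq s_l\}$. The Cauchy--Schwarz inequality gives $\eta^2\leq\bP(A')\,\bE Z^2$, and so
\begin{equation}\label{LOW}
\eta\leq14c_\alpha\,\bP(A').
\end{equation}

\emph{Step 4: return to the original boundary.} On $A'$ let $L$ be the last index $l$ with $T_l\geq s_l$. Consider an event $\{L=l,\,T_l=m\}$ of positive probability, so that $m\geq s_l$. If $s_l=t_l$, this event is contained in $A$. If $s_l<t_l$, choose $k\leq l$ with $d_k=D_l$. By \eqref{D1} and \eqref{S2},
\begin{align*}
\tfrac23\,\bP(T_k<t_k,\,T_l=m)
&=\tfrac23\sum_{i<t_k}p_k(i)\,\bP(T_l-T_k=m-i)\\
&\leq\sum_{i\in\mathbb{Z}}p_k(i+D_l)\,\bP(T_l-T_k=m-i)\\
&=p_l(m+D_l)\leq\tfrac14\,p_l(m).
\end{align*}
Hence $\bP(T_k\geq t_k\mid T_l=m)\geq\frac58$. Given $T_l=m$, the event $\{L=l\}$ depends only on the increments after time $l$, so it is conditionally independent of $T_k$. In both cases, therefore, $\bP(A\mid L=l,\,T_l=m)\geq\frac58$. Summing over $l$ and $m$ gives $\bP(A)\geq\frac58\bP(A')$. Together with \eqref{LOW}, this proves the lemma.
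\end{proof}

Put $C_3=100$ and $C_5=128$. Then $\frac{112}{5}c_\alpha<C_\alpha$ for both values of $\alpha$.

\begin{theorem}[Noncommutative comparison inequality]\label{COMP}
Let $(t_k)$ be a boundary, and assume one of the following:
\begin{itemize}
\item[(a)] Each $\xi_j$ has a log-concave density. In this case put $t_k^\circ=t_k$.
\item[(b)] There are real numbers $\gamma_j$ such that each $\xi_j+\gamma_j$ is integer-valued with a log-concave law. In this case put $\Gamma_k=\sum_{j\leq k}\gamma_j$ and $t_k^\circ=\lfloor t_k+\Gamma_k\rfloor-\Gamma_k$, where $\lfloor\infty\rfloor=\infty$.
\end{itemize}
Under the hypothesis of Proposition \ref{STOP}(i),
\[
\Prob(\exists k:S_k\geq t_k)\leq C_\alpha\,\bP(\exists k:T_k\geq t_k^\circ).
\]
Under the hypotheses of Proposition \ref{STOP}(ii),
\[
\Prob_c(\exists k:|S_k|\geq t_k)\leq3C_\alpha\,\bP(\exists k:T_k\geq t_k^\circ).
\]
\end{theorem}

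\begin{proof}
Let $\eta_k$ be the admissible numbers given by Proposition \ref{STOP}. By normality of $\tau$, it suffices to show that $\sum_{k\leq n}\eta_k\leq C_\alpha\bP(\exists k\leq n:T_k\geq t_k^\circ)$ for each $n$. Condition \eqref{ADM} is preserved when the boundary is lowered. It is also preserved when $\Gamma_k$ is added to both $T_k$ and $t_k$, and when the walk and the boundary are multiplied by a positive constant. Case (b) thus follows from Lemma \ref{WALK}.

In case (a), fix $\delta>0$ and put $\xi_j'=\delta\lceil\xi_j/\delta\rceil$. Since $\xi_j'\geq\xi_j$, the hypotheses of Proposition \ref{STOP} hold for $(\xi_j')$. So the same numbers $\eta_k$ are admissible for the new walk. The law of $\lceil\xi_j/\delta\rceil$ is log-concave: its mass function is the restriction to $\mathbb{Z}$ of the convolution of a log-concave density with $\chi_{[0,1]}$. Lemma \ref{WALK}, with the boundary $\lfloor t_k/\delta\rfloor$, gives
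\[
\sum_{k\leq n}\eta_k\leq C_\alpha\,\bP\big(\exists k\leq n:T_k\geq t_k-(n+1)\delta\big).
\]
Let $\delta$ decrease to $0$.
\end{proof}

\section{Bennett inequality}

We first apply Theorem \ref{COMP} to a Poisson walk. For commuting variables, the one-step comparison used in the proof is known; see \cite{BEN}.

\begin{theorem}[Bennett inequality for an arbitrary boundary]\label{B}
Let $x_j\in\M_j$, let $M$ and $\sigma_j$ be positive numbers, and put $S_k=\sum_{j\leq k}x_j$ and $v_k=M^{-2}\sum_{j\leq k}\sigma_j^2$. For a boundary $(t_k)$ let
\[
\beta=\bP\big(\exists k:N_{v_k}\geq\lfloor v_k+t_k/M\rfloor\big).
\]

(i) Suppose that each $x_j$ is self-adjoint and
\[
x_j\leq M,\qquad\cE_{j-1}(x_j)\leq0,\qquad\cE_{j-1}(x_j^2)\leq\sigma_j^2.
\]
Then $\Prob(\exists k:S_k\geq t_k)\leq100\,\beta$.

(ii) Suppose that the boundary is positive and, for each $j$,
\[
\|x_j\|\leq M,\quad\cE_{j-1}(x_j)=0,\quad\cE_{j-1}(x_j^*x_j)\leq\sigma_j^2,\quad\cE_{j-1}(x_jx_j^*)\leq\sigma_j^2.
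\]
Then $\Prob_c(\exists k:|S_k|\geq t_k)\leq300\,\beta$.
\end{theorem}

\begin{proof}
By scaling we may assume that $M=1$.

(i) Fix $j$ and $w$. Put $s=\sigma_j^2$ and $f(u)=(u-w)_+^3$. Taylor's formula at $-s$ reads
\[
f(u)=f(-s)+f'(-s)(u+s)+g(u)(u+s)^2,
\]
where $g(u)=\int_0^1(1-\theta)f''(-s+\theta(u+s))\,d\theta$. Like $f''$, the function $g$ is nonnegative, nondecreasing and convex. We have $g\leq g(1)$ on the spectrum of $x_j$, as well as $\cE_{j-1}(x_j+s)\leq s$ and $\cE_{j-1}((x_j+s)^2)\leq s+s^2$. Therefore
\begin{equation}\label{P1}
\cE_{j-1}(f(x_j))\leq f(-s)+f'(-s)s+g(1)(s+s^2).
\end{equation}
Let $\Pi$ be a Poisson variable with mean $s$. Then $\bE\Pi^2=s+s^2$ and $\bE[\Pi^2(\Pi-s)]=s+2s^2$. Jensen's inequality, applied with the weight $\Pi^2/\bE\Pi^2$, gives
\[
\bE\big[\Pi^2g(\Pi-s)\big]\geq(s+s^2)\,g\Big(\frac{1+2s}{1+s}\Big)\geq(s+s^2)\,g(1).
\]
So the right side of \eqref{P1} is at most $\bE f(\Pi-s)$. With $v_0=0$, this means that
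\[
x_j\preceq_3N_{v_j}-N_{v_{j-1}}-\sigma_j^2\quad\text{over }\M_{j-1}.
\]
Theorem \ref{COMP}(b) applies with $\gamma_j=\sigma_j^2$.

(ii) We have $\widehat{x}_j\leq1$ and $\widehat{x}_j^{\,2}=\mathrm{diag}(x_jx_j^*,x_j^*x_j)$. Thus the $\widehat{x}_j$ satisfy the hypotheses of (i) in $M_2(\M)$, and they are dominated by the same centered Poisson variables. Apply the second inequality of Theorem \ref{COMP}.
\end{proof}

\begin{remark}
Suppose that $1\leq r\leq2$, $\|x_j\|\leq M$ and $\cE_{j-1}(|x_j|^r)\leq b_j^r$. Then one may take $\sigma_j^2=M^{2-r}b_j^r$ in (i). By \eqref{IND}, part (i) thus covers the setting of \cite[Theorem 2.1]{SM1}. The bound in that theorem is \eqref{EXP} for the Poisson walk at a single time, optimized over $\lambda$.
\end{remark}

\section{Hoeffding inequality}

We now come to the main result. We use the following theorem of Pinelis \cite{PIN2}: if a real random variable $\zeta$ has mean zero and takes its values in an interval of length $2\sigma$, then
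\begin{equation}\label{PIN}
\bE(\zeta-w)_+^5\leq\bE(\sigma W_1-w)_+^5\qquad(w\in\mathbb{R}).
\end{equation}

\begin{theorem}[Hoeffding inequality for an arbitrary boundary]\label{H}
Let $x_j\in\M_j$ be self-adjoint, with $a_j\leq x_j\leq b_j$ and $\cE_{j-1}(x_j)=\mu_j$ for real numbers $a_j<b_j$ and $\mu_j$. Put
\[
S_k=\sum_{j=1}^k(x_j-\mu_j),\qquad v_k=\frac14\sum_{j=1}^k(b_j-a_j)^2.
\]
Then, for every boundary $(t_k)$,
\begin{equation}\label{H1}
\Prob(\exists k:S_k\geq t_k)\leq128\,\bP(\exists k:W_{v_k}\geq t_k).
\end{equation}
If the boundary is positive, then also
\begin{equation}\label{H2}
\Prob_c(\exists k:|S_k|\geq t_k)\leq384\,\bP(\exists k:W_{v_k}\geq t_k).
\end{equation}
Moreover, let $\rho$ be a finite positive measure on $(0,\infty)$ such that $\int e^{\lambda t_k-\lambda^2v_k/2}\,d\rho(\lambda)\geq1$ whenever $t_k<\infty$. Then
\begin{equation}\label{H3}
\Prob(\exists k:S_k\geq t_k)\leq\rho((0,\infty)).
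\end{equation}
\end{theorem}

\begin{proof}
Put $y_j=x_j-\mu_j$ and $\xi_j=W_{v_j}-W_{v_{j-1}}$, with $v_0=0$. The interval $I=[a_j-\mu_j,\,b_j-\mu_j]$ contains $0$ and the spectrum of $y_j$. Let $\zeta$ be the random variable with mean zero that is supported on the endpoints of $I$. Fix $w$, and let $\ell$ be the affine function that agrees with $f(u)=(u-w)_+^5$ at these endpoints. By convexity, $f\leq\ell$ on $I$. Hence, by \eqref{PIN},
\[
\cE_{j-1}(f(y_j))\leq\cE_{j-1}(\ell(y_j))=\ell(0)=\bE f(\zeta)\leq\bE f(\xi_j).
\]
Thus $y_j\preceq_5\xi_j$ over $\M_{j-1}$, and Theorem \ref{COMP}(a) gives \eqref{H1}.

In the same way, $-y_j\preceq_5\xi_j$. A unitary matrix with scalar entries conjugates $\widehat{y}_j$ to $\mathrm{diag}(y_j,-y_j)$. So $\widehat{y}_j\preceq_5\xi_j$ over $M_2(\M_{j-1})$, and Theorem \ref{COMP}(a) gives \eqref{H2}.

Finally, by Proposition \ref{STOP}(i) and \eqref{EXP},
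\[
\sum_k\tau(q_{k-1}-q_k)\,e^{\lambda t_k-\lambda^2v_k/2}\leq1\qquad(\lambda>0).
\]
Integrating against $\rho$ gives \eqref{H3}.
\end{proof}

The inequality in the abstract follows from \eqref{IND} and \eqref{H2}, with $e=\wedge_kr_k$.

\begin{remark}
Inequality \eqref{H3} is a noncommutative form of the method of mixtures \cite{RS}. Let $t>0$, and take $t_k=t$ for $k\leq n$ and $t_k=\infty$ afterwards. With $\rho$ a point mass at $t/v_n$, it gives
\[
\Prob(\exists k\leq n:S_k\geq t)\leq e^{-t^2/(2v_n)}.
\]
The same measure works when $t_n=t$ is the only finite term, and applying that case to $\pm S_n$ recovers \eqref{SM}.

For these two boundaries, the constant $128$ in \eqref{H1} can be replaced by $c_5$. Indeed, \eqref{ADM} and Jensen's inequality give $(t-w)^5\sum_k\eta_k\leq\bE(W_{v_n}-w)_+^5$ for $w<t$. The Gaussian tail is log-concave, so the computation in Step 1 of Lemma \ref{WALK} yields
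\[
\sum_k\eta_k\leq c_5\,\bP(W_{v_n}\geq t)\leq\frac{c_5}{\sqrt{2\pi}}\,\frac{\sqrt{v_n}}{t}\,e^{-t^2/(2v_n)}.
\]
\end{remark}

\begin{remark}
Inequalities \eqref{H1} and \eqref{H2} are optimal up to their constants, in the following sense. Prescribe times $0=u_0<u_1<u_2<\cdots$ and finite levels $h_1,h_2,\ldots$. Take independent commuting variables in blocks of length $m$, those in the $i$th block being $\pm\sqrt{(u_i-u_{i-1})/m}$ with equal probabilities. Put $t_{im}=h_i$, and $t_k=\infty$ for all other $k$. For every $m$, the pairs $(v_k,t_k)$ with $t_k$ finite are exactly the pairs $(u_i,h_i)$. By the central limit theorem, the lower limit of the crossing probability as $m\to\infty$ is at least $\bP(\exists i:W_{u_i}\geq h_i)$. Hence no bound that depends only on these pairs can be smaller than the Brownian probability.
\end{remark}

When the ranges are equal, we can determine the order of the worst case for each fixed number of summands as well.

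\begin{theorem}[Binomial form]\label{BIN}
Let $x_j\in\M_j$ satisfy $0\leq x_j\leq1$ and $\cE_{j-1}(x_j)\leq\mu_j$, where $0<\mu_j<1$. Let $\xi_j$ be independent Bernoulli variables with means $\mu_j$. Then, for all $t_k\in\mathbb{Z}\cup\{\infty\}$,
\[
\Prob\Big(\exists k:\sum_{j=1}^kx_j\geq t_k\Big)\leq100\;\bP\Big(\exists k:\sum_{j=1}^k\xi_j\geq t_k\Big).
\]
\end{theorem}

\begin{proof}
The function $f(u)=(u-w)_+^3$ is convex, so $f(x_j)\leq f(0)+(f(1)-f(0))x_j$. As $f(1)\geq f(0)$, it follows that $x_j\preceq_3\xi_j$ over $\M_{j-1}$. Apply Theorem \ref{COMP}(b) with $\gamma_j=0$.
\end{proof}

\begin{remark}
The variables $\xi_j$ themselves satisfy the hypotheses of Theorem \ref{BIN}. Thus, for every sequence of means and every integer boundary, the largest possible crossing probability lies between the Bernoulli probability and $100$ times that probability.

The factor $100$ cannot be replaced by a number below $3.15$. Let $n=m^2$, let $u_1,\ldots,u_n$ be the anticommuting self-adjoint unitaries that generate the Clifford algebra with its canonical trace, and put $x_j=(1+u_j)/2$. These projections are successively independent over $\mathbb{C}$ and have mean $1/2$. Since $(\sum_ju_j)^2=m^2$ and $\tau(\sum_ju_j)=0$, we have $\Prob(\sum_jx_j\geq(m^2+m)/2)=1/2$. The corresponding binomial tail tends to $\bP(W_1\geq1)=0.1586\ldots$.
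\end{remark}

Theorem \ref{H} also gives a statement about ordinary probabilities. The case $d=1$ below is the commutative one.

\begin{corollary}
Let $X_j$ be a martingale difference sequence of Hermitian $d\times d$ random matrices, with $a_jI\leq X_j\leq b_jI$ for real numbers $a_j<b_j$. Let $v_k$ be as in Theorem \ref{H}, and let $\lambda_m$ denote the $m$th largest eigenvalue. For every boundary and every $1\leq m\leq d$,
\[
\bP\big(\exists k:\lambda_m(X_1+\cdots+X_k)\geq t_k\big)\leq\frac{128\,d}{m}\,\bP(\exists k:W_{v_k}\geq t_k).
\]
\end{corollary}

\begin{proof}
Use the algebra of bounded random matrices with $\tau=d^{-1}\bE\,\mathrm{Tr}$. Almost surely, $\langle S_kh,h\rangle<t_k$ for every unit vector $h$ in the range of $q_k$. If $\lambda_m(S_k)\geq t_k$, this range must have codimension at least $m$. So $\mathrm{Tr}(1-q)\geq m$ on the event in question. Apply Markov's inequality and \eqref{H1}.
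\end{proof}

\section{Kolmogorov--Erd\H{o}s test}

Our comparisons move the boundary by at most one lattice step, so they transfer upper class results to operators. Let $\varphi:[1,\infty)\to[1,\infty)$ be continuous and nondecreasing, and suppose that
\begin{equation}\label{INT}
\int_1^\infty\varphi(s)\,e^{-\varphi(s)^2/2}\,\frac{ds}{s}<\infty.
\end{equation}
Kolmogorov's test \cite{IM} states that, almost surely, $W_s<\sqrt{s}\,\varphi(s)$ for all large $s$. We also use the Koml\'os--Major--Tusn\'ady approximation \cite[Chapter 7]{EK}: $N$ and $W$ can be defined on one probability space so that $N_s-s-W_s=O(\log s)$ almost surely as $s\to\infty$.

\begin{theorem}[Noncommutative integral test]\label{KE}
Let $\varphi$ be as above. Assume either the hypotheses of Theorem \ref{H}, with $V_k=v_k$, or the hypotheses on $(x_j)$ in Theorem \ref{B}(ii), with $V_k=\sum_{j\leq k}\sigma_j^2$. Suppose that $V_k\to\infty$. Then for every $\varepsilon>0$ there are a projection $e\in\M$ and an integer $n$ such that
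\[
\tau(1-e)<\varepsilon\qquad\text{and}\qquad\|S_ke\|\leq\sqrt{V_k}\,\varphi(V_k)\quad\text{for all }k\geq n.
\]
\end{theorem}

\begin{proof}
For large $n$, take $t_k=\infty$ if $k<n$ and $t_k=\sqrt{V_k}\,\varphi(V_k)$ if $k\geq n$. Let $e=\wedge_kr_k$. We must show that $\tau(1-e)\to0$ as $n\to\infty$. In the first case, this follows from \eqref{H2} and Kolmogorov's test.

In the second case, we may replace $\varphi(s)$ by $\min\{\varphi(s),1+\log s\}$. This preserves \eqref{INT} and only strengthens the conclusion. Condition \eqref{INT} forces $\varphi(s)\to\infty$. The function $\psi=\max\{1,\varphi-1/\varphi\}$ is continuous and nondecreasing, and it also satisfies \eqref{INT}, because $\psi\leq\varphi$ and $\psi^2\geq\varphi^2-2$.

The process $X_s=MN_{s/M^2}-s/M$ differs from a standard Brownian motion by $O(\log s)$. Kolmogorov's test for $\psi$ shows that, almost surely, for all large $s$,
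\[
X_s\leq\sqrt{s}\,\varphi(s)-\frac{\sqrt{s}}{1+\log s}+O(\log s)<\sqrt{s}\,\varphi(s)-M.
\]
The number $\beta$ in Theorem \ref{B} is at most $\bP(\exists k\geq n:X_{V_k}>t_k-M)$. It therefore tends to $0$, and Theorem \ref{B}(ii) completes the proof.
\end{proof}

\begin{corollary}
Under the hypotheses of Theorem \ref{KE} on $(x_j)$ and $(V_k)$, for all $\varepsilon,\delta>0$ there is a projection $e$ with $\tau(1-e)<\varepsilon$ such that, for all large $k$,
\[
\|S_ke\|^2\leq V_k\big(2\log\log V_k+(3+\delta)\log\log\log V_k\big).
\]
\end{corollary}

The leading term here is the one obtained in \cite{PRS}, where the assumptions on the variances and increments are weaker than those of Theorem \ref{B}(ii). By the theorem of Erd\H{o}s \cite{ERD}, the corollary fails with $\delta=0$ already for commuting Rademacher variables.

\end{document}
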